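# Asymmetric Nash Seeking without Dominance: Global Linear Convergence at the Rate of the Best Matrix Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a constrained two-player game in which Player 1 knows its own cost and observes Player 2 only through best responses. Rabbani, Mojahed, and Nazari proved that a projected gradient-response iteration converges linearly when Player 1's curvature dominates the coupling. We replace dominance by a strictly weaker condition: some unknown linear model predicts the Nash residual with relative error $\rho<1$ in some unknown Euclidean norm. The game need not be monotone, and away from the equilibrium the response may be discontinuous or set-valued. We propose an adaptive iteration that uses one gradient and one response per step. Its best iterate converges globally with asymptotic factor at most $\rho$. It therefore matches the best contracting matrix gain without knowing the gain or the norm. With $n$ variables and condition parameter $\Lambda$, accuracy $\tau$ takes $O(n\ln(2n\Lambda)+\ln(1/\tau))$ responses for fixed $\rho$. Lower bounds show that deterministic methods need both terms and cannot improve the factor $\rho$ uniformly in $n$. Response errors of size $\varepsilon$ lead to an $O(\varepsilon)$ ultimate bound.

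## I. Introduction

An agent can often observe how an opponent reacts without knowing what the opponent optimizes. Rabbani, Mojahed, and Nazari [1] studied Nash seeking under this information structure through the iteration

$$x_1^{k+1}=\Pi_{\mathrm X_1}\big(x_1^k-\alpha\nabla_{x_1}J_1(x_1^k,\mathrm{BR}_2(x_1^k))\big).\tag{1}$$

They assume that $J_1$ is $\mu$-strongly convex and $L_1$-smooth in $x_1$, that its gradient is $L_{12}$-Lipschitz in $x_2$, and that $\mathrm{BR}_2$ is $L_2$-Lipschitz. Under the dominance condition $m=\mu-L_{12}L_2>0$, their Theorem 3 gives, for small $\alpha$, the contraction factor

$$\rho(\alpha)=\sqrt{1-2\alpha m+\alpha^2(L_1+L_{12}L_2)^2}.$$

They list less conservative conditions and set-valued responses as open directions.

One line of work keeps dominance and sharpens the rate. In performative prediction, exact best responses give the factor $L_{12}L_2/\mu$ [2]. The argument of [3] gives $\max\{|1-\alpha\mu|,|1-\alpha L_1|\}+\alpha L_{12}L_2$ for (1), and momentum is analyzed in [4]. Some structural condition is unavoidable, since exponentially many queries can be needed just beyond the dominance threshold [5].

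A second line learns a gain from observations. Classical secant theory is local for nonlinear problems [6], [7] and gives finite termination for linear equations [8]. Global results assume, for example, a monotone operator with a Lipschitz Jacobian [9], or nonexpansiveness in a known norm [10]. The closest guarantees to ours are those of [11], [12], which compete with the best preconditioner. They concern smooth convex minimization, where the objective measures progress. A game has no such objective, so the norm in which progress occurs must also be learned.

Other work goes beyond monotonicity. Ellipsoid methods solve variational inequalities (VIs) under the Minty condition [13] and compute expected solutions against affine deviations [14]. Their cost per digit is polynomial in the dimension. Online control with a relative model error is studied in [15], where that error must be sufficiently small.

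The contributions of this paper are as follows.

- We give a convergence condition that is necessary and sufficient for some matrix gain on the Nash residual to contract toward the equilibrium in some Euclidean norm. It contains the setting of [1], as well as games in which (1) is unstable for every stepsize.
- We develop an adaptive gradient-response iteration that attains the factor $\rho$ for every $\rho<1$. A restarted version attains the best admissible factor without knowing it.
- We prove an $O(\varepsilon)$ ultimate bound under inexact responses.
- We prove lower bounds on both the factor and the cost of not knowing the model.

Our update combines weighted recursive least squares, as used in set-membership identification [16], with a rank-one change of metric. The analysis uses the trace–determinant technique of quasi-Newton theory [17]. Querying at a solution of the current model follows [7] and also underlies [14].

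## II. Problem Formulation and Information Structure

Player 1 minimizes $J_1(x,x_2)$ over its action $x=x_1\in\mathrm X_1\subset\mathbb R^n$. Player 2 has the best-response correspondence $\mathcal B_2$. We write $N_{\mathrm X_1}$ for the normal cone and $\|v\|_K^2=v^\top Kv$. The following assumption holds throughout.

**Assumption A.1.** The set $\mathrm X_1$ is nonempty, convex, and compact. Each $J_1(\cdot,x_2)$ is convex and differentiable, and each $\mathcal B_2(x)$ is nonempty.

A *query* is a pair $(x,\nu)$ with $x\in\mathrm X_1$ and $\nu\in N_{\mathrm X_1}(x)$. Player 1 plays $x$, and Player 2 returns an arbitrary $x_2\in\mathcal B_2(x)$. Player 1 then forms

$$g=\nabla_{x_1}J_1(x,x_2),\qquad r=g+\nu .$$

The pair $(x,x_2)$ is a Nash equilibrium exactly when the residual $r$ vanishes for some such $\nu$.

Fix $\alpha>0$. We describe a query by one of two regressors $\psi\in\mathbb R^d$:

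$$\text{(I)}\quad\psi=x/\alpha+\nu,\ \ d=n;\qquad\qquad\text{(II)}\quad\psi=(x/\alpha,\nu),\ \ d=2n .$$

Regressor (I) is the normal-map parametrization [6]. Every $\psi\in\mathbb R^n$ corresponds to exactly one query, with $x=\Pi_{\mathrm X_1}(\alpha\psi)$. Regressor (II) allows richer models at a higher cost per step.

Let $\Delta$ denote the difference between two queries. Monotonicity of the normal cone gives, for both regressors,

$$\langle\Delta x,\Delta\nu\rangle\ge0,\qquad\|\Delta x\|\le\alpha\|\Delta\psi\|.\tag{2}$$

## III. Existence & Uniqueness under a Relative Model Condition

From now on, differences are taken from a reference query $(x^\star,\nu^\star)$. We put $\Delta g=g+\nu^\star$, so that $r=\Delta g+\Delta\nu$.

**Assumption B.1.** There are a query $(x^\star,\nu^\star)$, numbers $\rho\in(0,1)$ and $\Lambda\ge1$, a matrix $A\in\mathbb R^{n\times d}$ with $\|A\|\le\Lambda$, and a matrix $I\preceq K\preceq\Lambda^2I$ such that every query and every possible response satisfy

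$$\|r-A\Delta\psi\|_K\le\rho\|A\Delta\psi\|_K,\qquad\|\Delta\psi\|\le\Lambda\|r\|.\tag{3}$$

Player 1 knows none of $A$, $K$, $\Lambda$, $x^\star$, and $\nu^\star$.

**Theorem 1 (Existence and uniqueness).** *Under Assumption B.1, a Nash equilibrium exists, and Player 1 plays $x^\star$ in every equilibrium.*

*Proof.* At the reference query, the first inequality in (3) gives $r=0$. Any equilibrium yields a query with $r=0$, so the second inequality and (2) give $x=x^\star$. ∎

**Theorem 2 (Scope of the condition).** *Let $\rho\in(0,1)$. All inequalities below are required for all queries and responses, relative to one reference query.*

*(a) With regressor (I), Assumption B.1 holds if and only if there are a gain $P\in\mathbb R^{n\times n}$ and a matrix $H\succ0$ such that*

$$\|\psi-Pr-\psi^\star\|_H\le\rho\|\psi-\psi^\star\|_H .$$

*(b) If $\|\Delta x-H^{-1}\Delta g\|_H\le\rho\|\Delta x\|_H$ for some $H\succ0$, then Assumption B.1 holds with regressor (II). If $H=I/\alpha$, it also holds with regressor (I), $A=K=I$, and $\Lambda=1/(1-\rho)$.*

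*(c) Suppose that, for some matrix $B$ and some $m_0>0$,*

$$\|B\Delta x+\Delta\nu\|\ge m_0\|\Delta x\|,\qquad\|\Delta g-B\Delta x\|\le\rho\,m_0\|\Delta x\|.$$

*Then Assumption B.1 holds with regressor (II).*

*Proof.* The first inequality in (3) is unchanged by scaling $K$, so the normalization $K\succeq I$ can always be arranged.

(a) Suppose $P$ and $H$ exist. Then $P$ is invertible, since otherwise a nonzero $\Delta\psi$ that is $H$-orthogonal to its range would violate the contraction. Take $A=P^{-1}$ and $K$ proportional to $P^\top HP$. This gives the first inequality in (3), and $(1-\rho)\|\Delta\psi\|_H\le\|Pr\|_H$ gives the second.

Conversely, under (3), $A\Delta\psi=0$ implies $r=0$ and hence $\Delta\psi=0$. Thus $A$ is invertible, and we take $P=A^{-1}$ and $H=A^\top KA$.

(b) Take $A=[\alpha H,\ I]$ and $K$ proportional to $H^{-1}$. Put $w=A\Delta\psi=H\Delta x+\Delta\nu$. By (2),

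$$\|w\|_{H^{-1}}^2\ge\|\Delta x\|_H^2+\|\Delta\nu\|_{H^{-1}}^2 .$$

Hence $\|r-w\|_{H^{-1}}\le\rho\|\Delta x\|_H\le\rho\|w\|_{H^{-1}}$, and so $(1-\rho)\|w\|_{H^{-1}}\le\|r\|_{H^{-1}}$. Both parts of (3) follow. When $H=I/\alpha$, the vector $w$ equals $\Delta\psi$ for regressor (I).

(c) Take $A=[\alpha B,\ I]$, $K=I$, and $w=B\Delta x+\Delta\nu$. Then $\|r-w\|\le\rho\|w\|$. Both $\Delta x$ and $\Delta\nu=w-B\Delta x$ are bounded by multiples of $\|w\|\le\|r\|/(1-\rho)$. ∎

The proof of [1, Theorem 3] shows that $\|\Delta x-\alpha\Delta g\|\le\rho(\alpha)\|\Delta x\|$. By part (b), the hypotheses of that theorem imply Assumption B.1 with $\rho=\rho(\alpha)$.

Part (c) asks only that the *nonlinear* part of the interaction be dominated. Its first inequality holds whenever $B$ is strongly monotone. It also holds when $\mathrm X_1$ is a box and $B$ is any P-matrix. Indeed, $\max_i\Delta x_i(B\Delta x)_i\ge m_0\|\Delta x\|^2$ for some $m_0>0$ in that case [6], and $\Delta x_i\Delta\nu_i\ge0$ for each coordinate $i$.

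## IV. Adaptive Gradient–Response Iteration & Global Linear Convergence

The iteration has a target factor $\theta\in(0,1)$ and stops if a residual vanishes. It starts from any query, with regressor $\psi_0$ and residual $r_0$. Put $s=\|r_0\|$ and attach to each query the vector

$$\phi=(\psi-\psi_0,\ s)\in\mathbb R^{d+1}.$$

Let $A_0=I$ for regressor (I) and $A_0=[I,\ I]$ for regressor (II). Initialize

$$\Theta_1=[A_0,\ r_0/s],\qquad V_1=I_{d+1},\qquad\Sigma_1=I_n .$$

At step $k\ge1$, make a query satisfying

$$\Theta_k\phi_k=0\tag{4}$$

and observe $r_k$. Compute $p_k=\phi_k^\top V_k^{-1}\phi_k$, $q_k=r_k^\top\Sigma_k^{-1}r_k$, and $c_k=\theta^2q_k$. Then update

$$\begin{aligned}
V_{k+1}&=V_k+\frac{\phi_k\phi_k^\top}{c_k},\\
\Theta_{k+1}&=\Theta_k+\frac{r_k\phi_k^\top V_k^{-1}}{c_k+p_k},\\
\Sigma_{k+1}&=\Sigma_k-\frac{r_kr_k^\top}{q_k}+\frac{r_kr_k^\top}{c_k+p_k}.
\end{aligned}\tag{5}$$

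The first step coincides with (1). The output $\bar x^k$ is the action of a query attaining $\bar r_k=\min_{0\le i\le k}\|r_i\|$.

One exceptional case needs a rule. Let $D_k$ be the $n\times n$ block of $\Theta_k$ that multiplies $\psi$ in case (I), or $\nu$ in case (II). If (5) would make $D_{k+1}$ singular, use $c_k=(1+2^{-k})\theta^2q_k$ instead. This restores invertibility. The determinant of $D_{k+1}$ is affine in $1/(c_k+p_k)$ with constant term $\det D_k\ne0$, so it vanishes for at most one value of $c_k$.

Equation (4) is therefore always solvable:

- For regressor (I), it is a nonsingular linear system. By the Sherman–Morrison formula, a step costs $O(n^2)$ operations and one projection.
- For regressor (II), multiplying by $D_k^{-1}$ gives an affine VI on $\mathrm X_1$, which has a solution by Brouwer's theorem. Solving it requires no responses, but it can be computationally hard when the model is nonmonotone.

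Define

$$\Gamma_k(\Lambda,\theta)=\big(16\Lambda^5\sqrt k\big)^{d+1}\,\theta^{\,k-d-1}.$$

The key estimate involves only the observed data.

**Lemma 1.** *Let $k\ge1$, $\Lambda\ge1$, $\|\bar A\|\le\Lambda$, and $I\preceq K\preceq\Lambda^2I$. Suppose that, for $0\le i\le k$,*

$$\|r_i-\bar A(\psi_i-\psi^\star)\|_K\le\theta\|r_i\|_K,\qquad\|\psi_i-\psi^\star\|\le\Lambda\|r_i\|.\tag{6}$$

*Then $\bar r_k\le\Gamma_k(\Lambda,\theta)\,\|r_0\|$.*

*Proof.* We may assume $\bar r_k>0$.

*Step 1: a determinant grows.* The matrix $\Sigma_i^{-1/2}\Sigma_{i+1}\Sigma_i^{-1/2}$ has one eigenvalue equal to $q_i/(c_i+p_i)$, and all others equal to one. Thus $\Sigma_{i+1}\succ0$. Also $\det V_{i+1}/\det V_i=(c_i+p_i)/c_i$. Since $\prod_{i\ge1}(1+2^{-i})<3$,

$$\det V_{k+1}\,\det\Sigma_{k+1}=\prod_{i=1}^k\frac{q_i}{c_i}\ge\tfrac13\,\theta^{-2k}.\tag{7}$$

*Step 2: a trace stays bounded.* Put $\Theta=[\bar A,\ \bar A(\psi_0-\psi^\star)/s]$ and $w_i=\Theta\phi_i=\bar A(\psi_i-\psi^\star)$. Define

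$$E_i=\Sigma_i+(\Theta-\Theta_i)V_i(\Theta-\Theta_i)^\top .$$

With $y_i=V_i^{-1}\phi_i/(c_i+p_i)$, we have $\Theta_{i+1}=\Theta_i+r_iy_i^\top$ and $V_{i+1}y_i=\phi_i/c_i$. By (4), $(\Theta-\Theta_i)\phi_i=w_i$. The second term of $E_i$ therefore changes by

$$\frac{w_iw_i^\top-w_ir_i^\top-r_iw_i^\top}{c_i}+\frac{p_i\,r_ir_i^\top}{c_i(c_i+p_i)} .$$

Adding the change in $\Sigma_i$ gives

$$E_{i+1}-E_i=\frac{(r_i-w_i)(r_i-w_i)^\top}{c_i}-\frac{r_ir_i^\top}{q_i}.$$

By (6) and $c_i\ge\theta^2q_i$, the sequence $\operatorname{tr}(KE_i)$ is nonincreasing. Using (6) at $i=0$ for the last column of $\Theta-\Theta_1$, we get

$$\operatorname{tr}(KE_1)\le n\Lambda^2+n\Lambda^2(\Lambda+\sqrt2)^2+\Lambda^2\le T:=8n\Lambda^4 .$$

Since $K\succeq I$, it follows that $\operatorname{tr}\Sigma_i\le T$ for $i\le k+1$. In particular, $q_i\ge\|r_i\|^2/T$. Together with the arithmetic–geometric mean inequality and $n\le d$, this gives

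$$\det\Sigma_{k+1}\le(8\Lambda^4)^d,\qquad\frac1{c_i}\le\frac{T}{\theta^2\|r_i\|^2}.\tag{8}$$

*Step 3: only one direction can grow exponentially.* The matrix

$$S=\begin{bmatrix}I&(\psi_0-\psi^\star)/s\\0&1\end{bmatrix}$$

has determinant one, and $S\phi_i=(\psi_i-\psi^\star,s)$. By (6) and (8), the leading $d\times d$ block of $SV_{k+1}S^\top$ has trace at most

$$d+\Lambda^2+kT\Lambda^2/\theta^2\le2kT\Lambda^2/\theta^2 .$$

The determinant of this block is thus at most $(16k\Lambda^6/\theta^2)^d$. The last diagonal entry of $SV_{k+1}S^\top$ is

$$1+\sum_{i=1}^k\frac{s^2}{c_i}\le\frac{2kTs^2}{\theta^2\bar r_k^2}.$$

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Combining these bounds with (7) and (8),

$$\tfrac13\,\theta^{-2k}\le\Big(\frac{128k\Lambda^{10}}{\theta^2}\Big)^d\,\frac{16kn\Lambda^4s^2}{\theta^2\bar r_k^2}.$$

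As $n\le2^d$, we obtain $\bar r_k^2\le(256k\Lambda^{10}/\theta^2)^{d+1}\theta^{2k}s^2$. ∎

**Theorem 3 (Global linear convergence).** *Under Assumption B.1, run (4)–(5) from any query with any $\theta\in[\rho,1)$. Then, for every $k\ge1$ and every selection of responses,*

$$\|\bar x^k-x^\star\|\le\alpha\Lambda\,\bar r_k\le\alpha\Lambda\big(16\Lambda^5\sqrt k\big)^{d+1}\theta^{\,k-d-1}\|r_0\|.$$

*For $\theta=\rho$, we have $\limsup_k\|\bar x^k-x^\star\|^{1/k}\le\rho$. For $\tau\in(0,1)$, the error is then at most $\tau\alpha\|r_0\|$ after*

$$O\!\left(\frac{n\ln\frac{n\Lambda}{\rho(1-\rho)}+\ln\frac1\tau}{\ln(1/\rho)}\right)\tag{9}$$

*steps, where the implied constant is absolute.*

*Proof.* Expanding both sides shows that, for all vectors $r$ and $w$,

$$\|r-(1-\rho^2)w\|_K^2-\rho^2\|r\|_K^2=(1-\rho^2)\big(\|r-w\|_K^2-\rho^2\|w\|_K^2\big).$$

With $\bar A=(1-\rho^2)A$, condition (3) therefore gives

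$$\|r-\bar A\Delta\psi\|_K\le\rho\|r\|_K .\tag{10}$$

Lemma 1 applies, and (2) and (3) convert the residual bound into a distance bound. For (9), take logarithms and use $\ln k\le k/a+\ln a$ with $a=(d+1)/\ln(1/\rho)\le(d+1)/(1-\rho)$. ∎

If the response is $L_2$-Lipschitz, Player 2's error obeys the same bound multiplied by $L_2$.

The target factor can be tuned online. For $l=2,3,\dots$, stage $l$ begins with $\theta=1/l$ and consists of $l^2$ blocks. Each block restarts (4)–(5) from the best observation so far and takes $l$ steps. A block *fails* if the best residual at its end exceeds $l^{d+1}\theta^{\,l-d-1}$ times the best residual at its start. After a failure, replace $\theta$ by $\min\{\theta+1/l,\ 1-1/l\}$.

**Corollary 1 (Unknown factor).** *Suppose Assumption B.1 holds, and let $\rho^\star$ be the infimum of the factors for which it holds. With $k$ counting all steps, the restarted iteration satisfies*

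$$\limsup_{k\to\infty}\|\bar x^k-x^\star\|^{1/k}\le\rho^\star .$$

*Proof.* Fix an admissible pair $(\rho,\Lambda)$. Let $l$ be so large that $\sqrt l\ge16\Lambda^5$, $l>d+1$, and $\rho<1-1/l$. By Theorem 3, no block with $\theta\ge\rho$ fails. Hence $\theta<\rho+1/l$ throughout stage $l$, and at most $l$ blocks fail.

Each remaining block multiplies the best residual by at most $(\rho+o(1))^l$, and no block increases it. The stage thus contributes a factor of at most $(\rho+o(1))^{l^3}$ in $l^3$ steps. Its length is negligible compared with the total length of the earlier stages, so the upper limit is at most $\rho$. Let $\rho\downarrow\rho^\star$. ∎

For regressor (II), $\rho^\star$ does not depend on $\alpha$, so the restarted iteration needs no constant of the game.

## V. Robustness to Inexact Responses

Suppose each observed response lies within $\varepsilon$ of a true best response. Suppose also that $\nabla_{x_1}J_1$ is $L_{12}$-Lipschitz in $x_2$ on a set containing all true and observed responses. The observed residual $\hat r$ then satisfies $\|\hat r-r\|\le\delta:=L_{12}\varepsilon$ for some true residual $r$. The errors may be adversarial. We run the iteration, and select $\bar x^k$, using $\hat r$.

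**Theorem 4 (Robustness).** *Under Assumption B.1, for any $\theta\in(\rho,1)$ and $k\ge1$,*

$$\|\bar x^k-x^\star\|\le\alpha\Lambda\,\Gamma_k(2\Lambda,\theta)\|\hat r_0\|+\frac{3\alpha\Lambda^2L_{12}}{\theta-\rho}\,\varepsilon .$$

*Proof.* Put $t=2\Lambda\delta/(\theta-\rho)$. Suppose $\|\hat r_i\|\ge t$ for all $i\le k$. Then (10) and (3) give

$$\|\hat r_i-\bar A\Delta\psi_i\|_K\le\rho\|\hat r_i\|_K+2\Lambda\delta\le\theta\|\hat r_i\|_K,$$

$$\|\Delta\psi_i\|\le\Lambda(\|\hat r_i\|+\delta)\le2\Lambda\|\hat r_i\|,$$

and Lemma 1 applies with $2\Lambda$. In every case, therefore,

$$\min_{i\le k}\|\hat r_i\|\le t+\Gamma_k(2\Lambda,\theta)\|\hat r_0\|.$$

The claim follows from $\|\bar x^k-x^\star\|\le\alpha\Lambda(\min_{i\le k}\|\hat r_i\|+\delta)$. ∎

## VI. Lower Bounds

We now allow any deterministic method that knows $J_1$ and both feasible sets and observes $k$ exact responses. Its output is denoted by $\hat x$. The proofs use resisting oracles [18]; see [19] for their use with contractions when the dimension exceeds $k$.

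**Theorem 5 (Optimality).** *Let $\alpha=1$ and $J_1=\frac12\|x_1-x_2\|^2$. For every deterministic method, there are games with single-valued Lipschitz responses as follows.*

*(a) Let $n\ge2$, $\rho\in(0,1)$, and $k\ge0$. Some game on the unit ball satisfies the hypothesis of Theorem 2(b) with $H=I$, and*

$$\|\hat x-x^\star\|\ge\tfrac13\big(\rho\,(11n)^{-1/(n-1)}\big)^k .$$

*(b) Let $n\ge4$, $\rho\le\frac12$, $\Lambda\ge(168n^4/\rho)^2$, and $k<\dfrac{n\ln\Lambda}{8\ln(200/\rho)}$. Some game satisfies Assumption B.1 with regressor (II), has $\|r_0\|=1$ at the query $(0,0)$, and has $\|\hat x-x^\star\|\ge\frac12$.*

*Proof.* A bounded map $\mathrm{BR}_2$ is the best response for $J_2=\frac12\|x_2-\mathrm{BR}_2(x_1)\|^2$ on a large ball, which can be fixed in advance in both constructions. We may assume that no action is queried twice. We also use that finitely many prescribed vectors of norm at most $\rho$ can be interpolated by a Lipschitz map $a(x)$ of norm at most $\rho$, by means of disjoint bump functions.

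**(a)** Call $z$ *consistent* if $\|x_2-z\|\le\rho\|x-z\|$ for all observed pairs $(x,x_2)$. The adversary works in phases of $n-1$ queries. A phase starts with a ball of consistent points, with center $z_0$ and radius $R$. The first phase uses the unit ball.

Put $\beta=\rho(1-1/n)$, $R_j=\beta^jR$, and $W_0=\mathbb R^n$. Given the query $x$ at step $j=0,\dots,n-2$, choose a unit vector $e\in W_j$ such that the projection of $x-z_j$ onto $W_j$ is a nonpositive multiple of $e$. Set

$$W_{j+1}=W_j\cap e^\perp,\qquad z_{j+1}=z_j+\sqrt{1-\beta^2}\,R_je,$$

and answer $x_2=z_{j+1}$.

The spheres $S_j=\{z_j+v:v\in W_j,\ \|v\|=R_j\}$ are nested. Each $z\in S_{j+1}$ satisfies $\|x_2-z\|=\beta R_j$. It also satisfies $\|x-z\|\ge R_j$, because $\langle x-z_j,z-z_j\rangle\le0$.

At the end of the phase, fix $z\in S_{n-1}$ and put $\xi=(\rho-\beta)R_{n-2}/2$. Since $\beta R_j+\xi\le\rho(R_j-\xi)$ for $j\le n-2$, every point within $\xi$ of $z$ is consistent with the answers of this phase. The intersection of this neighborhood with the starting ball contains a ball of radius $\xi/2\ge\rho^{n-1}R/(11n)$. That ball starts the next phase.

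If the method stops after $j$ queries of a phase, then $S_j$ contains two antipodal consistent points. One of them, $x^\star$, is at distance at least $R_j\ge\rho^jR/3$ from $\hat x$. Choose $a$ so that $\mathrm{BR}_2(x)=x^\star+\|x-x^\star\|\,a(x)$ reproduces the answers. With $\nu^\star=0$, we have $\|\Delta x-\Delta g\|=\|\mathrm{BR}_2(x)-x^\star\|\le\rho\|\Delta x\|$, which proves (a).

**(b)** *The games.* Write $x=(u,v)\in\mathbb R\times\mathbb R^{n-1}$, and let $\mathrm X_1=\{|u|\le n^2,\ \|v\|\le n\}$. Put $\lambda=\Lambda/n$, $\gamma=1-1/n$, and $M=\lfloor(n-1)/2\rfloor\ge n/4$. For $b\in[-\frac12,\frac12]^{n-1}$ and orthonormal vectors $e_1,\dots,e_{M+1}$, define $Q=\sum_{i=1}^Me_{i+1}e_i^\top$ and

$$h(x)=(h_1,h_2)=\big(\lambda(u-\langle b,v\rangle),\ v-\gamma Qv-e_1\big).$$

The zero $x^\star$ of $h$ is interior, and $v^\star=\sum_{i=1}^{M+1}\gamma^{i-1}e_i$. We take $g(x)=h(x)+h_1(x)a(x)$, that is, $\mathrm{BR}_2(x)=x-g(x)$. Note that $\|g(0)\|=1$.

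To verify Assumption B.1, take $\nu^\star=0$, $K=I$, and $A=[Dh,\ I]$. Then $\|A\|\le\lambda\sqrt n+3\le\Lambda$. Put $w=A\Delta\psi=h(x)+\nu$. A nonzero first component of $\nu$ has the sign of $h_1$, so $|h_1|\le\|w\|$. Hence $\|r-w\|\le\rho\|w\|$ and $\|w\|\le2\|r\|$. Since $I-\gamma Q$ is $1/n$-strongly monotone,

$$\|\Delta v\|\le n\|w\|,\qquad|\Delta u|\le(1+n^{3/2})\|w\|,\qquad\|\nu\|\le(2+2n)\|w\|.$$

Thus $\|\Delta\psi\|\le4n^2\|r\|\le\Lambda\|r\|$.

*A slab estimate.* Let $f$ be an affine function whose range on a convex body $\mathcal C$, of dimension at most $n$, has length $L>0$. Put $\eta=\rho/3$. We claim that there is a number $t$ with $|t|\ge L/(28n)$ such that the slab $\{|f-t|\le\eta|t|\}$ contains at least a fraction $\rho/200$ of the volume of $\mathcal C$.

Let $\sigma$ be the standard deviation of $f$ under the uniform law on $\mathcal C$. Comparing $\mathcal C$ with the two cones over a section shows that the density of $f$ is at most $n/L$. Hence $\sigma\ge L/(\sqrt{12}\,n)$. This density is log-concave, and a log-concave density with standard deviation $\sigma$ is at most $1/\sigma$ [20, Lemma 5.5].

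By this bound and Chebyshev's inequality, at least half of the mass satisfies both $|f|\ge\sigma/8$ and $|f-\mathbb Ef|\le2\sigma$. Divide the latter interval into $\lceil32/\eta\rceil$ equal pieces. One piece carries at least $\rho/200$ of the volume from this set. Any $t$ in that piece with $|t|\ge\sigma/8$ proves the claim.

*The adversary.* It maintains a subspace $U\subset\mathbb R^{n-1}$ of dimension $j$ and vectors $e_1,\dots,e_{j+1}$. It also maintains a convex body $\mathcal C$ of possible vectors $b$, contained in a translate of $U^\perp$. Initially $U=\{0\}$ and $\mathcal C$ is the cube. Every $e_i$ with $i>j$ will be orthogonal to $U$, so $Q$ is already determined on $U$.

Put $\omega=168n/(\rho\lambda)$. Given a query, write $v=v_U+v_\perp$ with $v_U\in U$ and $v_\perp\perp U$.

1. If $v_\perp=0$, then $h(x)$ is determined. Answer $g=h(x)$.
2. If $\mathcal C$ has width less than $\omega$ in the direction of $v_\perp\ne0$, add $v_\perp$ to $U$. Replace $\mathcal C$ by its largest section orthogonal to $v_\perp$. Its volume, measured in the new dimension, grows by a factor of at least $1/\omega$. Choose the next $e_i$ orthogonal to the enlarged $U$ and to the earlier vectors. Answer $g=h(x)$.
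3. Otherwise, apply the slab estimate to $f(b)=u-\langle b,v\rangle$ and intersect $\mathcal C$ with the slab. Answer $g=(\lambda t,\ v_U-\gamma Qv_U-e_1)$.

In case 3, $|t|\ge\omega\|v_\perp\|/(28n)$. For every remaining $b$ and every completion of $Q$,

$$\|g-h(x)\|\le\eta\lambda|t|+2\|v_\perp\|\le2\eta\lambda|t|\le\frac{2\eta}{1-\eta}|h_1(x)|\le\rho|h_1(x)|.$$

All answers can therefore be reproduced by a suitable map $a$.

*Counting.* Every section of the cube has volume at most $n^{n/2}$. If case 2 occurred for the $M$-th time within $k$ queries, we would have $\omega^{-n/4}(\rho/200)^k\le n^{n/2}$. Since $\omega n^2\le\Lambda^{-1/2}$, this gives $(200/\rho)^k\ge\Lambda^{n/8}$, contrary to the bound on $k$.

Hence $\dim U\le M-1$ throughout. All the $e_i$ can be chosen, because $2M\le n-1$, and both signs of $e_{M+1}$ are consistent with the answers. The two resulting equilibria are at least $2\gamma^M\ge1$ apart. ∎

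Part (a) shows that no factor below $\rho$ is attainable in all dimensions. For $n$, $\rho$, and $\Lambda$ as in part (b) and $\tau\le\frac14$, the two parts match (9). The deterministic response complexity under Assumption B.1 with regressor (II) is then

$$\Theta\!\left(\frac{n\ln\Lambda+\ln(1/\tau)}{\ln(1/\rho)}\right).$$

## VII. Examples

The comparisons below concern proved guarantees and involve no simulations.

*Tug-of-war.* In the example of [1], Player 1's gradient is $Hx_1+Cx_2$ plus a constant, with $H\succeq\mu I$ and $\|C\|\le L_{12}$. The response acts coordinatewise with slopes in $[0,L_2]$, and

$$(\mu,L_1,L_{12},L_2)=(0.3500,\ 0.4857,\ 0.1257,\ 0.9720).$$

Take $B=H+\frac12L_2C$ and $\ell=\frac12L_{12}L_2$. Theorem 2(c) applies with $m_0=\mu-\ell$ and $\rho=\ell/m_0$.

| Method | Guaranteed asymptotic factor per response |
|---|---|
| Iteration (1), as certified in [1] | 0.927 |
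| Iteration (1), best stepsize in the bound of [3] | 0.455 |
| Exact best responses [2] | 0.349 |
| Corollary 1 with regressor (II) | at most 0.212 |

*A nonmonotone game.* Let $\mathrm X_1=[-1,1]^3$ and $J_1=\frac12\|x\|^2+\langle x,x_2\rangle$. Let $\mathrm{BR}_2(x)_i=c\tanh x_{i-1}$, with coordinates indexed modulo 3 and $2<c<1+\sqrt3$.

At the equilibrium $0$, the Jacobian of $g$ has the eigenvalues $1+ce^{\pm2\pi\mathrm i/3}$, whose real part is negative. The equilibrium is therefore unstable under (1) for every stepsize. It is also unstable under every damped best-response iteration, since that has the same linearization.

Nevertheless, Assumption B.1 holds with regressor (I) and $\alpha=1$. Coordinatewise, $r_i=\psi_i+t_i\psi_{i-1}$ with $t_i\in[0,c]$. Put $w_i=\psi_i+\psi_{i-1}$. Then $\|\psi\|\le\|w\|$ and

$$2\langle r,w\rangle=\|w\|^2+\sum_i t_i\,w_i(w_i+w_{i-1}-w_{i+1}).$$

A sum of one or two of the forms $w_i(w_i+w_{i-1}-w_{i+1})$ has least eigenvalue $(1-\sqrt3)/2$. The sum of all three is $\|w\|^2$. Checking the vertices of $[0,c]^3$ therefore gives

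$$\langle r,w\rangle\ge m_1\|w\|^2,\qquad m_1=\tfrac12\Big(1-\frac c{1+\sqrt3}\Big)>0 .$$

Also $\|r\|\le(1+c)\|w\|$. Thus (3) holds with $K=I$, $A\psi=(1+c)^2w/m_1$, and $\rho^2=1-m_1^2/(1+c)^2$. By Theorem 3, the adaptive iteration converges globally and linearly, using only linear algebra and projections.

## VIII. Conclusion

Global linear Nash seeking from response observations does not require dominance. It suffices that some linear model predicts the residual with relative error below one in some Euclidean norm. The adaptive iteration attains that error as its convergence factor and tolerates inexact responses. Not knowing the model adds a number of responses that is optimal in order in the range of Theorem 5(b).

The guarantees concern the best iterate, and under dominance iteration (1) can be faster over short horizons. We improve the hypotheses and the factor for each game, and claim no better worst-case rate than accelerated methods on the dominant class. Open questions include randomized lower bounds, the optimal cost of learning the model as $\rho\to1$, and coupled constraints.
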